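# When Do Potential Outcomes Exist in Functional Longitudinal Studies?

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous monitoring produces studies in which treatments and confounders are curves. Causal analyses of such data postulate a potential outcome curve for each treatment curve, with no effect of the future on the past. In discrete time this postulate places no restriction on the data. We determine exactly what it requires in continuous time, for arbitrary càdlàg processes. The law of a randomized trial admits potential outcomes if and only if it gives probability zero to every event that no deterministic non-anticipating response can produce. Its total variation distance from the laws that admit them equals the largest probability of such an event. Existence therefore depends only on null sets, and it holds in every dominated model without regularity conditions. We also characterize the treatment regimes under which no restriction arises. For observational studies, the same criterion decides whether the continuous-time g-formula has a counterfactual interpretation. Under Brownian or Ornstein–Uhlenbeck regimes, the observed laws for which it does are not dense in total variation.

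## 1 Introduction

Intensive care monitors and wearable sensors record treatment and health almost without interruption. An insulin pump reacts to glucose, which in turn reacts to insulin, and there is no natural list of decision times. Ying (2025) calls such records functional longitudinal data. He proposes to identify causal effects by applying the classical g-formula on a time grid and letting the mesh shrink.

A central aim of that proposal is to be nonparametric: the causal assumptions should give the data an interpretation without ruling out any distribution for them. In discrete time, Gill and Robins (2001) proved that this is possible. Every observed law can be equipped with counterfactuals satisfying the usual assumptions. Ying (2025, Theorem 4) states an approximate continuous-time version, namely that the compatible laws are dense in total variation.

The question is already difficult for a perfectly randomized trial. Such a trial gives a conditional *distribution* of the outcome curve that does not anticipate future treatment. Potential outcomes require more: each *individual* must respond to treatment without anticipating it. In discrete time one passes from the first property to the second by sampling one visit after another. Continuous time has no next visit. Stochastic differential equations provide a substitute when they have strong solutions, but even a bounded drift can destroy that property (Tsirelson, 1975).

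We answer the question without Markov, semimartingale or smoothness assumptions.

1. **Which laws admit potential outcomes.** The only restrictions are that certain events have probability zero (Theorem 1). In particular, existence survives every absolutely continuous change of the trial law that keeps treatment randomized.
2. **Which regimes impose no restriction.** Potential outcomes always exist exactly when information about treatment arrives in a well-ordered sequence of steps (Theorem 2).
3. **Observational studies.** When the grid g-formulas converge and two-sided positivity holds, the same null events decide whether the observed law has an exact, sequentially randomized counterfactual explanation (Theorem 3). No choice of identification assumptions can make such laws dense in general (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the notation and results, Section 4 works through two examples, and Section 5 discusses what remains open. Proofs are in the appendix. All results concern population distributions, and we do not study estimation.

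## 2 Related Work

**Counterfactuals for Non-Functional Longitudinal Studies.** The g-formula is due to Robins (1986). Gill and Robins (2001) constructed counterfactuals for general variables observed at finitely many times. They posed the continuous-time extension of their theory as an open problem. Ryalen, Stensrud and Røysland (2026) prove identification and construct potential outcomes for marked point processes. These constructions proceed from one event to the next. The positive half of Theorem 2 extends that idea, and the negative half shows where it must stop.

**Counterfactuals for Functional Longitudinal Data.** Ying (2025) takes a non-anticipating family of potential outcomes as given. Sun and Crawford (2022) and Boeken and Mooij (2024) work with stochastic differential equations, whose solutions supply such a family. To our knowledge, no necessary and sufficient condition for existence has been given.

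**Causal Couplings and Strong Solutions.** Our trial laws are the causal couplings of Lassalle (2018). Our question is which of them are mixtures of adapted maps. Beiglböck and Lacker (2018) prove that adapted maps are weakly dense among causal couplings under a non-atomicity condition. They also use an equation without strong solutions to exhibit an extreme causal coupling that is not an adapted map. Thus the mere existence of a counterexample is known in that language. Our counterexamples use the sign recursion from the discrete form of Tsirelson's equation (see Yano and Yor, 2015). Our contribution is the characterization of all laws and all regimes.

The invariance in Theorem 1 contrasts with a theorem of Dubins, Feldman, Smorodinsky and Tsirelson (1996). They show that an equivalent change of Wiener measure can leave a filtration that no Brownian motion generates. One therefore cannot in general find a driving Brownian motion and then solve forward in time.

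## 3 Proposed Method

### 3.1 Preparation

The study runs over $[0,\infty)$.

- The treatment $A$ and the covariates $L$ are càdlàg processes with values in Polish spaces. Their path spaces are $\mathcal A$ and $\mathcal L$, and $\bar A(t),\bar L(t)$ denote histories up to $t$. Outcomes and a death indicator may be included in $L$, and a censoring indicator in $A$.
- A *regime* is a probability measure $\mathbb G$ on $\mathcal A$. We write $\mathscr A_t$ for $\bigcap_{s>t}\sigma(\bar A(s))$, completed by the $\mathbb G$-null sets. Stopping times refer to this filtration.
- A *trial law* is a probability $Q(da\,dl)=\mathbb G(da)Q_a(dl)$ such that $a\mapsto Q_a(\bar L(t)\in B)$ is $\mathscr A_t$-measurable for all $t$ and all Borel $B$. In words, future treatment is independent of past covariates given past treatment.
- A *response function* is a Borel map $\lambda:\mathcal A\to\mathcal L$ such that $a\mapsto\lambda(a)(t)$ is $\mathscr A_t$-measurable for every $t$.
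- Total variation distance is $d(P,Q)=\sup_E|P(E)-Q(E)|$.

**Definition 1 (Potential outcome model).** A potential outcome model consists of a random variable $V\sim\mu$ in a standard Borel space and a jointly Borel map $\lambda(a,v)$, such that $\lambda(\cdot,v)$ is a response function for $\mu$-almost every $v$. The potential outcomes are $L_a=\lambda(a,V)$. The *target distribution* is
$$\mathbb G(da)\Pr(L_a\in dl),$$
which is the law of $(A,L_A)$ under $\mathbb G\otimes\mu$. A law is *representable* if it is the target distribution of some model.

The condition on $\lambda$ says equivalently that $L_A(t)$ is measurable for $\mathscr A_t\vee\sigma(V)$, up to null sets. Outside one null set of pairs $(a,v)$, treatments that agree before $t$ then give outcomes that agree before $t$. Every representable law is a trial law.

Joint measurability is what ties potential outcomes to data. Without it, for atomless $\mathbb G$, one could redefine the single curve $L_A$ at will without changing any finite-dimensional distribution of $(L_a)_a$.

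### 3.2 Existence of potential outcomes

**Definition 2 (Forbidden event).** A Borel set $E\subset\mathcal A\times\mathcal L$ is *forbidden* if
$$\mathbb G\{a:(a,\lambda(a))\in E\}=0\quad\text{for every response function }\lambda.$$

By Fubini's theorem, forbidden events are null under every representable law. Latent variable models often impose inequalities as well, such as Bell's inequalities or the instrumental inequalities. Our main result is that here there is nothing further.

**Theorem 1 (Existence).** For a trial law $Q$, the following are equivalent.

1. $Q$ is representable.
2. $Q\ll R$ for some representable $R$.
3. $Q(E)=0$ for every forbidden event $E$.

Moreover, every trial law satisfies
$$\inf_{R\text{ representable}}d(Q,R)=\max_{E\text{ forbidden}}Q(E).\tag{1}$$

A product law $\mathbb G\otimes m$ is representable, by taking $L_a=V\sim m$ for all $a$. This gives a criterion that can be checked directly.

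**Corollary 1.** A trial law is representable whenever almost all the $Q_a$ have densities with respect to one $\sigma$-finite measure. In particular, it is representable whenever $A$ and $L$ have finite mutual information.

The main step toward Theorem 1 is a way to improve a model while changing few outcomes. Fix a model with target $R$, and write $L=\lambda(A,V)$ under $\mathbb G\otimes\mu$. A *revision* is a model with latent variable $(V,U)$, where $U$ is an independent uniform variable, whose target $R'$ satisfies $R'\ll R$. Write $L'$ for its outcome under the same treatment $A$.

**Proposition 1 (Revision).** Let $Q$ be a trial law and let $\varepsilon>0$.

(a) Some revision has $d(Q,R')\le s+\varepsilon$, where $s$ is the mass of the part of $Q$ singular to $R$.

(b) If $Q\ll R$ and $d(Q,R)\le\theta^2$ with $0<\theta\le1$, some revision has $d(Q,R')\le\varepsilon$ and $\Pr(L'\ne L)\le3\theta$.

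The revision follows the old response until the likelihood ratio is about to fall too far. From then on it redraws $V$ finitely many times, always preserving the history already produced. The bound $3\theta$ does not depend on $\varepsilon$, so successive revisions stabilize and give an exact model.

### 3.3 Regimes that impose no restriction

**Definition 3 (Stepwise regime).** A regime is *stepwise* if the following holds for every stopping time $T$. Almost surely on $\{T<\infty\}$, there is an $n$ for which the conditional law of the stopped path $A(\cdot\wedge(T+1/n))$ given $\mathscr A_T$ has an atom.

In other words, one can always guess a short stretch of future treatment exactly, with positive probability. Discrete-time treatments and non-explosive marked point processes are stepwise. Brownian motion, its integral, and the Ornstein–Uhlenbeck process are not.

**Theorem 2 (Dichotomy).** If $\mathbb G$ is stepwise, every trial law is representable, whatever the covariate process. If $\mathbb G$ is not stepwise, some trial law with a real-valued, infinitely differentiable covariate curve is not representable.

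### 3.4 Restrictions on the observed data distribution

Now let $P$ be any law of $(A,L)$, with arbitrary treatment-confounder feedback. For a partition $\Delta=\{0=t_0<\dots<t_K=\infty\}$, let $P_\Delta$ be the grid g-formula. It replaces the conditional law of each treatment segment by its conditional law under $\mathbb G$; Appendix A gives the formula. The mesh tends to zero when all finite gaps tend uniformly to zero and $t_{K-1}\to\infty$.

**Assumption 1 (Convergence).** As the mesh tends to zero, $P_\Delta$ converges in total variation to a law $P_{\mathbb G}$.

**Assumption 2 (Two-sided positivity).** $P$ and $P_{\mathbb G}$ have the same null sets.

Neither assumption mentions counterfactuals. The limit $P_{\mathbb G}$ is the one used for identification by Ying (2025). We ask whether it describes the potential outcomes of any population.

**Definition 4 (Sequential randomization).** Given a model, put $L=L_A$. A law $P^F$ of $(A,V)$ with $V\sim\mu$ is *sequentially randomized* if it is a total variation limit of laws dominated by $\mathbb G\otimes\mu$, each of which satisfies, along some partition,
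$$\bar A(t_j)\perp V\mid\bar A(t_{j-1}),\bar L(t_{j-1}),\qquad j=0,\dots,K.\tag{2}$$
For $j=0$ the conditioning is empty.

Condition (2) is the classical assumption of no unmeasured confounding, imposed on all potential outcomes jointly.

**Theorem 3 (Exact counterfactual explanation).** Under Assumptions 1 and 2, the following are equivalent.

1. $P(E)=0$ for every forbidden event $E$.
2. $P_{\mathbb G}$ is representable.
3. There is a model with target $P_{\mathbb G}$ and a sequentially randomized law $P^F$ under which $(A,L_A)$ has law exactly $P$.

The first condition holds whenever $P\ll\mathbb G\otimes m$ for some probability $m$. Outside that class, it can fail in a way that no approximation repairs. The next theorem uses neither assumption.

**Theorem 4 (Failure of denseness).** Let $L$ be real valued. Suppose that under $\mathbb G$ the conditional law of $\bar A(\delta)$ given $\mathscr A_0$ is almost surely atomless for every $\delta>0$. There are a trial law $Q^*$ with infinitely differentiable covariate curves and a forbidden event $E$ such that
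$$P_\Delta(E)\ge\{1-d(P,Q^*)\}^2$$
for every observed law $P$ and every partition $\Delta$. Consequently, if any total variation limit of the $P_\Delta$ is representable, then $d(P,Q^*)=1$.

The Gaussian regime used in the simulations of Ying (2025) satisfies this hypothesis. Proposition 1 of that paper asserts convergence of the grid formulas to the counterfactual law, and its Theorem 4 asserts denseness. For jointly measurable potential outcomes, these two conclusions cannot both hold in general, however the identification assumptions are formulated.

## 4 Examples

### 4.1 Arbitrary feedback through the drift

On $[0,1]$, starting from zero, let
$$dA(t)=\alpha(t,\bar A(t),\bar L(t))\,dt+dW(t),$$
$$dL(t)=\beta(t,\bar A(t),\bar L(t))\,dt+\varsigma(A(t),L(t))\,dB(t).$$
Here $W$ and $B$ are independent Brownian motions, and $\varsigma$ is Lipschitz and bounded between two positive constants. The drifts are only bounded and progressively measurable. The system has a weak solution $P$, but need not have a strong one. Let $\mathbb G$ be Wiener measure.

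**Step 1.** When $\alpha=\beta=0$, the strong solution is a potential outcome model with $V=B$. Call its target $R$.

**Step 2.** Let $Q$ be the law with $\alpha=0$ and the given $\beta$. It is a trial law because $A$ is a Brownian motion in the joint filtration. Girsanov's theorem gives $Q\ll R$. By Theorem 1, $Q$ is the target of a model $\lambda(a,V)$, with a new latent variable $V\sim\mu$.

**Step 3.** Evaluate $\alpha$ along $(A,L_A)$ and set
$$P^F=\exp\Big(\int_0^1\alpha\,dA-\tfrac12\int_0^1\alpha^2dt\Big)\cdot(\mathbb G\otimes\mu).$$
By Girsanov's theorem, $V\sim\mu$ and $(A,L_A)\sim P$ under $P^F$. Moreover, $A-\int_0^\cdot\alpha\,dt$ is a Brownian motion in a filtration that contains $V$ at time zero. Revealing all potential outcomes at baseline thus leaves the treatment mechanism unchanged.

### 4.2 A smooth randomized trial with no potential outcomes

**Step 1.** Let $\phi_k\ge0$ be a smooth bump supported in $(2^{-k-1},2^{-k})$ and positive at the midpoint. Scale it so that its derivatives of orders $0,\dots,k$ are bounded by $2^{-k}$. Take independent fair signs $\zeta_1,\xi_1,\xi_2,\dots$, put $\zeta_{k+1}=\xi_k\zeta_k$, and set
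$$A=\sum_k\xi_k\phi_k,\qquad L=\sum_k\zeta_k\phi_k.$$
Given $A$, the law of $(\zeta_i)_{i\ge k}$ depends only on $(\xi_i)_{i\ge k}$, so this is a trial law. Read forward in time, each negative dose reverses the sign of the covariate.

**Step 2.** Take any response function. Let $z_k=1$ if its output is positive at the $k$th midpoint, and $z_k=-1$ otherwise. Then $z_k$ is a function of $(\xi_i)_{i\ge k}$. If $F$ is the event that $z_{k+1}=\xi_kz_k$ for all $k$, then
$$\mathbb G(F)=\mathbb E[\,1_Fz_1\cdot\xi_1\cdots\xi_kz_{k+1}\,]\quad\text{for every }k.$$
The sign $\xi_1\cdots\xi_kz_{k+1}$ is orthogonal to all functions of $\xi_1,\dots,\xi_{k-1}$, so it tends weakly to zero in $L^2$. Hence $\mathbb G(F)=0$. The pattern displayed by every subject in this trial is a forbidden event.

## 5 Conclusion

In continuous time, postulating potential outcomes restricts the data under every regime that is not stepwise. The restriction consists entirely of null events. It therefore costs nothing in dominated models, or in absolutely continuous perturbations of equations with strong solutions, however irregular the dependence on history.

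Two questions remain. First, our models give $L_a$ the prescribed law for $\mathbb G$-almost every $a$, which is all that a trial determines. One may ask when a kernel specified at every $a$ can be matched at every $a$. Second, Theorem 3 assumes two-sided positivity. Theorem 1 still decides whether $P_{\mathbb G}$ is representable without it, but reproducing the part of $P$ singular to $P_{\mathbb G}$ needs a further argument.

## A Formal formulas

We use three standard facts about standard Borel spaces throughout. Regular conditional distributions exist and can be chosen measurably in a parameter. A kernel can be sampled measurably using one uniform variable. Two kernels admit a jointly measurable Lebesgue decomposition.

For a partition $\Delta$, write $a_j=\bar a(t_j)$ and $l_j=\bar l(t_j)$, with $a_{-1},l_{-1}$ empty. Choose any Borel kernels, each concentrated on extensions of the given history, such that
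$$P=\prod_{j=0}^K\pi_j(da_j\mid a_{j-1},l_{j-1})\,k_j(dl_j\mid a_j,l_{j-1}),\qquad \mathbb G=\prod_{j=0}^Kg_j(da_j\mid a_{j-1}).$$
The grid g-formula is $P_\Delta=\prod_jg_jk_j$.

Decompose $\pi_j=r_jg_j+1_{N_j}\pi_j$, where $r_j=r_j(a_j,l_{j-1})$ and the sections of $N_j$ are $g_j$-null. Put $p_\Delta=\prod_jr_j$ and $N_\Delta=\bigcup_jN_j$. Multiplying the kernels gives
$$1_{N_\Delta^c}\,P=p_\Delta\,P_\Delta.\tag{3}$$
If the treatment kernels of a law $Q$ along $\Delta$ are the $g_j$, successive integration gives
$$Q(N_\Delta)=0,\qquad\int p_\Delta\,dQ\le1.\tag{4}$$

## B Proofs

### B.1 Proof of Proposition 1

The value process below is borrowed from the theory of superhedging (Kramkov, 1996). Its decomposition follows Rao (1969).

In case (a), set $\theta=1$. Let $Z$ be the density of the absolutely continuous part of $Q$ with respect to $R$. Let $\mathcal D$ be the set of densities $dR'/dR$ of revisions with $\Pr(L'\ne L)\le3\theta$. It is convex, since an independent coin can choose between revisions. We will prove that every Borel $f:\mathcal A\times\mathcal L\to[0,1]$ satisfies
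$$\int fZ\,dR\le\sup_{D\in\mathcal D}\int fD\,dR.\tag{5}$$

This suffices. A bounded function separating $Z$ from the closure of $\mathcal D-L^1_+(R)$ would have to be nonnegative, contradicting (5). By the Hahn–Banach theorem, some $D\in\mathcal D$ therefore has $\int(Z-D)^+dR\le\varepsilon$. Its revision satisfies $d(Q,R')=s+\int(Z-D)^+dR$, with $s=0$ in case (b).

Expectations below are under $\mathbb G\otimes\mu$, extended by independent uniform variables. All $\sigma$-fields are completed.

**Step 1: Random grids.** Let $h_1,h_2,\dots$ be bounded and dense in $L^2(\mathbb G)$, and let $N^i_t=\mathbb E[h_i\mid\mathscr A_t]$ be càdlàg. For bounded $g$ and any stopping time $T$, independence gives
$$\mathbb E[g(V)h_i\mid\mathscr A_T\vee\sigma(V)]=g(V)N^i_T.$$
These products span a dense subspace of $L^2(\mathbb G\otimes\mu)$. By Doob's inequality, every square-integrable variable thus has a càdlàg process $J$ of conditional expectations given $\mathscr A_t\vee\sigma(V)$, valid at stopping times, that jumps only when some $N^i$ jumps.

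Choose stopping times $S_1,S_2,\dots$ that include all positive rational constants and cover all jumps of all the $N^i$. Put $\mathbb D_n=\{j2^{-n}:0\le j\le2^n\}$ and $\mathbb D=\bigcup_n\mathbb D_n$. Define $T_0=0$, $T_1=\infty$, and
$$T_q=(T_{q-2^{-n}}\vee S_n)\wedge T_{q+2^{-n}},\qquad q\in\mathbb D_n\setminus\mathbb D_{n-1}.$$
These stopping times are nondecreasing in $q$, and $S_n\in\{T_q:q\in\mathbb D_n\}$ on every path.

Let $L^q$ be the restriction of $L$ to $[0,T_q)$, coded by its values at rational times. Define three filtrations indexed by $\mathbb D$:
$$\mathscr G_q=\mathscr A_{T_q}\vee\sigma(L^q),\qquad\mathscr H_q=\mathscr A_{T_q}\vee\sigma(V),\qquad\mathscr K_q=\sigma(A,L^q).$$
Non-anticipation gives $\mathscr G_q\subset\mathscr H_q$. Also, $\mathscr H_q$ is independent of $A$ given $\mathscr A_{T_q}$, and hence given $\mathscr G_q$. Therefore
$$\mathbb E[\psi\mid\mathscr K_q]=\mathbb E[\psi\mid\mathscr G_q]\quad\text{for integrable }\mathscr H_q\text{-measurable }\psi.\tag{6}$$

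On the grid $\mathbb D_n$, write $q^\pm=q\pm2^{-n}$ and $\nabla_qX=X_{q^+}-X_q$. Sums over $q$ run over $\mathbb D_n\setminus\{1\}$.

**Step 2: The likelihood ratio.** For fixed $a$ and $t\in[0,\infty]$, let $z_a(t)$ be the density of the absolutely continuous part of $Q_a$ with respect to $R_a$ on $\sigma(l(u):u<t)$. This is a nonnegative $R_a$-supermartingale with $z_a(0)=1$, and a martingale if $Q_a\ll R_a$. For each $t>0$, the convergence theorem for likelihood ratios gives
$$z_a(r)\to z_a(t)\quad R_a\text{-a.s. as rational }r\uparrow t.\tag{7}$$

Under either trial law, the conditional distribution of $L^q$ given $A$ is $\mathscr A_{T_q}$-measurable. To check this, consider rational times $r_1<\dots<r_k$ and put $r_{k+1}=\infty$. On $\{r_i<T_q\le r_{i+1}\}$, only $L(r_1),\dots,L(r_i)$ appear in $L^q$, and their conditional law is $\mathscr A_{r_i}$-measurable.

The measurable Lebesgue decomposition now gives a $\mathscr G_q$-measurable version $Z_q$ of $z_A(T_q)$. Fix $c\ge1$ and set $X_q=Z_q\wedge c$. Then $X$ is a $\mathscr K$-supermartingale adapted to $\mathscr G$, with $X_0=1$ and $X_1=Z(A,L)\wedge c$.

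**Step 3: A vanishing covariation.** For $M\in L^2(\mathbb G\otimes\mu)$, put $M_q=\mathbb E[M\mid\mathscr H_q]$. We claim that
$$\sum_q\mathbb E[\nabla_qX\,\nabla_qM]\longrightarrow0\qquad(n\to\infty).\tag{8}$$
Since $c-X$ is a nonnegative $\mathscr K$-submartingale,
$$\mathbb E[(\nabla_qX)^2\mid A]\le\mathbb E[(c-X_{q^+})^2-(c-X_q)^2\mid A].\tag{9}$$
By Cauchy–Schwarz, the sum in (8) has absolute value at most $c\|M\|_2$. It is therefore enough to treat $M=g(V)h_i$ with $|g|\le1$, for which $M_q=g(V)N^i_{T_q}$.

Condition on $A=a$, and put $y(t)=c-\min\{z_a(t),c\}$. The function $t\mapsto\int\{y(t)+y(t)^2\}dR_a$ is nondecreasing and bounded by $c+c^2$. By (7) it is left-continuous. Its increments thus define a finite measure $m_a$ on $[0,\infty)$, through the intervals $[u,t)$.

For $t\in[T_q,T_{q^+})$, put $u_n(t)=N^i_{T_{q^+}}-N^i_{T_q}$. Given $a$, these values are constants. Split $\nabla_qX$ into its conditional mean given $\mathscr K_q$, which is nonpositive, and a martingale difference. Orthogonality and (9) give
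$$\mathbb E\Big[\Big|\sum_q\nabla_qX\,(N^i_{T_{q^+}}-N^i_{T_q})\Big|\ \Big|\ A=a\Big]\le\int|u_n|\,dm_a+\Big(\int u_n^2\,dm_a\Big)^{1/2}.$$

For every $t$ we have $u_n(t)\to0$. Indeed, the right endpoint of the cell containing $t$ decreases to $t$. The left endpoint either equals $t$ eventually, or increases to $t$ without reaching it. In the second case $N^i$ is continuous at $t$, because every jump time eventually lies in the grid. Bounded convergence proves (8).

**Step 4: The value process.** On $\mathbb D_n$, set $Y^n_1=f(A,L)$. Going backward, let $Y^n_q$ be the smallest $\mathscr G_q$-measurable variable that almost surely dominates $\mathbb E[Y^n_{q^+}\mid\mathscr H_q]$. Thus $Y^n$ is the smallest $\mathscr G$-adapted $\mathscr H$-supermartingale on $\mathbb D_n$ with terminal value $f(A,L)$. It follows that $Y_q^n$ increases with $n$. The limit $Y$ is a $\mathscr G$-adapted $\mathscr H$-supermartingale on $\mathbb D$ with values in $[0,1]$.

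Let $C^n$ be the increasing part in the Doob decomposition of $Y$ on $\mathbb D_n$. Since $\mathbb E[C_1^n-C^n_q\mid\mathscr H_q]\le1$,
$$\mathbb E[(C^n_1)^2]\le2\sum_q\mathbb E[\nabla_qC^n\,(C^n_1-C^n_q)]\le2\,\mathbb EC_1^n\le2.$$
Let $M$ be a weak subsequential limit of $Y_1+C_1^n$ in $L^2$. Then $C_q:=M_q-Y_q$ is the weak limit of $C^n_q$ along that subsequence. Hence $C$ is nondecreasing and $C_0=0$.

Write $\nabla_q(XY)=X_{q^+}\nabla_qY+Y_q\nabla_qX$. The second term has nonpositive mean, because $Y_q\ge0$ is $\mathscr K_q$-measurable. Also $\mathbb E[X_q\nabla_qM]=0$, because $X_q$ is $\mathscr H_q$-measurable. Summing and using (8), we obtain
$$\mathbb E[X_1Y_1]\le\mathbb EY_0-\sum_q\mathbb E[X_{q^+}\nabla_qC]+o(1).\tag{10}$$

**Step 5: Stopping before the likelihood ratio falls.** Call $q\in\mathbb D$ *low* if $Z_q<1-\theta$, and let $\Gamma$ be the event that some $q$ is low. If $\theta=1$, this event is empty. Otherwise $(Z_q)$ is a martingale, and Doob's inequality gives
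$$\Pr(\Gamma)\le\mathbb E(1-Z_1)^+/\theta=d(Q,R)/\theta\le\theta.$$
Let $J$ be the process of Step 1 for $1_\Gamma$. Let $\tau_n$ be the first $q\in\mathbb D_n\setminus\{1\}$ with $J_{T_q}>1/2$, or $1$ if there is none. It is an $\mathscr H$-stopping index, and $\Pr(\tau_n<1)\le2\theta$.

We claim that almost surely, for all large $n$, no $q\le\tau_n$ is low. This is clear outside $\Gamma$. On $\Gamma$, let $\rho=\inf\{T_q:q\text{ is low}\}$. By (7), and because the grids contain all rationals, every low $q$ has $T_q>\rho$. Every low $q$ also has $J_{T_q}=1$, since $Z_q$ is $\mathscr H_q$-measurable. Right-continuity gives $J_\rho=1$.

If $\rho=0$ or $J$ jumps at $\rho$, then $\rho$ is itself a grid time. Otherwise $J_r>1/2$ at some rational $r<\rho$. In either case $T_{\tau_n}\le\rho$ for all large $n$, which proves the claim.

Thus $\sum_qX_{q^+}\nabla_qC\ge(1-\theta)C_{\tau_n}$ outside an event of vanishing probability. The left side is always nonnegative and $C_1$ is integrable. So (10) and optional stopping give
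$$\mathbb E[X_1Y_1]\le\mathbb EY_0-(1-\theta)\mathbb EC_{\tau_n}+o(1)=\theta\,\mathbb EY_0+(1-\theta)\mathbb EY_{\tau_n}+o(1).\tag{11}$$

**Step 6: Attaining this value by revisions.** Fix $n$. Using an independent coin, let $\tau=0$ with probability $\theta$, and $\tau=\tau_n$ otherwise. Then $\Pr(\tau<1)\le3\theta$, and $p_q=\Pr(\tau=q\mid A,V)$ is $\mathscr H_q$-measurable.

Fix $m\ge n$ and $\eta>0$, and work on $\mathbb D_m$. By minimality of $Y^m_q$, the event
$$B_q=\{\mathbb E[Y^m_{q^+}\mid\mathscr H_q]>Y^m_q-\eta\}$$
has positive conditional probability given $\mathscr G_q$, almost surely. Put $w_q=1_{B_q}/\Pr(B_q\mid\mathscr G_q)$. Let $\kappa_q(dv\mid A,L^q)$ be the conditional law of $V$ given $\mathscr G_q$. By (6) it is also the conditional law given $\mathscr K_q$. Both $w_q$ and $\kappa_q$ depend on $A$ only through $\mathscr A_{T_q}$.

Starting from $V_{0^-}=V$, define $V_q$ successively for $q<1$ as follows.

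- If $\tau>q$, keep $V_q=V$.
- If $\tau\le q$, let $\ell$ be the restriction of $\lambda(A,V_{q^-})$ to $[0,T_q)$. Using a fresh uniform variable, draw $V_q$ from $w_q(A,v)\,\kappa_q(dv\mid A,\ell)$.

By induction, the law of $(A,V_q)$ restricted to $\{\tau\le q\}$ has the $\mathscr H_q$-measurable density
$$D_q=w_q\,\mathbb E[D_{q^-}+p_q\mid\mathscr G_q],\qquad D_{0^-}=0,\tag{12}$$
with respect to $\mathbb G\otimes\mu$. Indeed, the density before the draw is $D_{q^-}+p_q$. The draw replaces it by $w_q$ times its conditional expectation given $\mathscr K_q$, and (6) applies.

In particular, the law of each $(A,V_q)$ is dominated by $\mathbb G\otimes\mu$. Every almost sure identity for $(A,V)$ therefore holds for $(A,V_q)$, and the draws are almost surely well defined. Since $\kappa_q$ conditions on $L^q$, each draw preserves the covariate history before $T_q$.

Set $L'=\lambda(A,V_{1^-})$. On the $\mathscr A_t$-measurable event $\{T_q\le t<T_{q^+}\}$ we have $L'(t)=\lambda(A,V_q)(t)$. Here $V_q$ depends only on $\mathscr A_{T_q}$, $V$ and the auxiliary variables. Thus $L'$ is non-anticipating and defines a revision. It equals $L$ on $\{\tau=1\}$, so its density belongs to $\mathcal D$.

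The density $D_q$ vanishes outside $B_q$ and has mean at most one. Hence (12) gives
$$\mathbb E[D_qY^m_{q^+}]\ge\mathbb E[D_qY^m_q]-\eta=\mathbb E[(D_{q^-}+p_q)Y^m_q]-\eta.$$
Summing over $q$ yields
$$\mathbb Ef(A,L')=\mathbb E[(D_{1^-}+p_1)Y_1]\ge\mathbb EY^m_\tau-2^m\eta.$$
Let $\eta\to0$ and then $m\to\infty$. The right side of (5) is therefore at least $\theta\,\mathbb EY_0+(1-\theta)\mathbb EY_{\tau_n}$ for every $n$. By (11) it is at least $\int f\,(Z\wedge c)\,dR$. Letting $c\to\infty$ proves (5). ∎

### B.2 A separation lemma

The next lemma is a form of Mokobodzki's theorem on convex families of measures (Kechris and Louveau, 1987, Chapter IX). We include a proof.

**Lemma 1.** If a finite measure $S$ on $\mathcal A\times\mathcal L$ is singular to every representable law, then $S$ is concentrated on a forbidden event.

*Proof.* Give the path spaces Polish topologies, with unchanged Borel sets, in which evaluation at rational times is continuous (Kechris, 1995, Section 13). Let $\Lambda$ be the set of response functions modulo null sets, with the metric of convergence in $\mathbb G$-probability. Non-anticipation need only be checked at rational times, so it is preserved under limits. Hence $\Lambda$ is complete and separable.

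The law $R_\lambda$ of $(A,\lambda(A))$ is weakly continuous in $\lambda$. Every mixture $\int R_\lambda\,m(d\lambda)$ is representable, with $V=\lambda$. To obtain a jointly Borel evaluation map, approximate $\lambda$ within $2^{-k}$ by the first suitable member of a countable dense set, and take the pointwise limit where it exists.

Fix $\varepsilon\in(0,1)$. For $B\subset\Lambda$ define
$$\gamma(B)=\inf\Big\{\int f\,dS:\ 0\le f\le1\text{ Borel},\ \int f\,dR_\lambda\ge1-\varepsilon\text{ for all }\lambda\in B\Big\}.$$

*Increasing unions.* If $B_k\uparrow B$, then $\gamma(B_k)\uparrow\gamma(B)$. To see this, choose $f_k$ within $1/k$ of optimal for $B_k$. By Mazur's lemma in $L^2(S)$, some convex combinations $f_k'$ of $f_k,f_{k+1},\dots$ converge $S$-almost everywhere. The reverse Fatou lemma shows that $\limsup f'_k$ is admissible for $B$. Its $S$-integral is at most $\lim\gamma(B_k)$.

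*Compact sets.* Let $K\subset\Lambda$ be nonempty and compact. The probabilities $m$ on $K$ form a compact convex set. With $f$ ranging over continuous functions into $[0,1]$, the minimax theorem for continuous affine payoffs (Sion, 1958) gives
$$\sup_f\min_{\lambda\in K}\Big(\int f\,dR_\lambda-\int f\,dS\Big)=\min_m\sup_f\Big(\iint f\,dR_\lambda\,m(d\lambda)-\int f\,dS\Big)=1.$$
The last equality uses singularity. For $0<c\le\varepsilon$, choose $f$ for which the minimum on the left exceeds $1-c$. Then $O=\{\lambda:\int f\,dR_\lambda>1-c\}$ is an open neighborhood of $K$ with $\gamma(O)<c$.

*The whole space.* Suppose $\gamma(\Lambda)>c$ for some $0<c\le\varepsilon$. By the first property, we can successively choose finite unions $F_k$ of closed balls of radius $1/k$ with $\gamma(F_1\cap\dots\cap F_k)>c$. Any sequence with $\lambda_k\in F_1\cap\dots\cap F_k$ is totally bounded and has a limit point in $K=\bigcap_kF_k$. So $K$ is nonempty and compact, and each of its neighborhoods contains some $F_1\cap\dots\cap F_k$. This contradicts the second property. Hence $\gamma(\Lambda)=0$ for every $\varepsilon$.

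Now choose $f_k$ with $\int f_k\,dS\le2^{-k}$ and $\int f_k\,dR_\lambda\ge1-2^{-k}$ for all $\lambda$. Then $f_k\to0$ almost everywhere under $S$, while $f_k\to1$ almost surely under every $R_\lambda$. The event $\{f_k\to0\}$ is as required. ∎

### B.3 Proof of Theorem 1

The first condition implies the third by Fubini's theorem.

Assume the second. We construct models with outcomes $L^{(k)}$ and targets $R_k$ such that $Q\ll R_k$ and $d(Q,R_k)\le4^{-k}$. Start with $R_0=R$. Given model $k$, apply Proposition 1(b) with $\theta=2^{-k}$ and $\varepsilon=4^{-k-1}/2$. Use an independent coin to keep the old outcome with probability $\varepsilon$, and take the revised outcome otherwise. The resulting model has both required properties, and
$$\Pr(L^{(k+1)}\ne L^{(k)})\le3\cdot2^{-k}.$$

Collect all the latent variables into one sequence, which is independent of $A$. By the Borel–Cantelli lemma, the paths $L^{(k)}$ are almost surely all equal from some index on. Their eventual value, set to a fixed path when it does not exist, is jointly Borel and non-anticipating. Its joint law with $A$ is $Q$. This proves the first condition.

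Now let $Q$ be any trial law. Write $s(R)$ for the mass of its part singular to $R$, and let $s$ be the infimum of $s(R)$ over representable $R$. Countable mixtures of representable laws are representable, so some $R^*$ attains $s$.

Let $S$ be the part of $Q$ singular to $R^*$. It is singular to every representable $R$, since otherwise $s((R+R^*)/2)<s$. Lemma 1 gives a forbidden event $E^*$ with $Q(E^*)\ge s$. Under the third condition this forces $s=0$, which is the second condition.

Finally, for every forbidden $E$, Proposition 1(a) gives
$$Q(E)\le\inf_{R\text{ representable}}d(Q,R)\le s\le Q(E^*).$$
This proves (1). ∎

### B.4 Proof of Theorem 2

**Stepwise regimes.** Let $Q$ be a trial law. For rationals $r<r'$, the law of $\bar L(r)$ under $Q_a$ agrees almost everywhere with a Borel function of $\bar a(r')$. Hence there is a Borel set $\mathcal A^\circ$ of full measure with the following property:

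> If $a,a'\in\mathcal A^\circ$ agree on $[0,t)$, then $Q_a$ and $Q_{a'}$ give the same law to $L$ on $[0,t)$.

Let $T$ be a stopping time. On $\{T<\infty\}$, let $\delta$ be the largest $1/n$ for which Definition 3 gives an atom. Let $b$ be the heaviest such atom, with ties broken by a Borel ordering. Both are $\mathscr A_T$-measurable. Define the stopping time
$$T'=(T+\delta)\wedge\inf\{t\ge T:A(t)\ne b(t)\},$$
with $T'=\infty$ when $T=\infty$.

The event that $T'>T$ and $A=b$ on $[0,T]$ belongs to $\mathscr A_T$. It contains the event that the stopped path equals $b$, so it has positive conditional probability given $\mathscr A_T$. It therefore holds almost surely on $\{T<\infty\}$.

Index stopping times by ordinals: put $T_0=0$ and $T_{\beta+1}=T_\beta'$, and take suprema at limit ordinals. The numbers $\mathbb Ee^{-T_\beta}$ decrease strictly until they vanish. Hence $T_\beta=\infty$ almost surely at some countable ordinal.

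For each earlier $\beta$, on $\{T_\beta<\infty\}$, use a fresh uniform variable to draw a path $A_\beta^*$ from $\mathbb G(\cdot\mid\mathscr A_{T_\beta})$ conditioned on the chosen atom. Almost surely, $A_\beta^*\in\mathcal A^\circ$ and $A_\beta^*=A$ on $[0,T_{\beta+1})$.

We build $L$ inductively so that, given $A$ and all the $A_\beta^*$, its restriction to $[0,T_\beta)$ has the law prescribed by $Q_A$. That law is also the one prescribed by $Q_{A_\beta^*}$. With a fresh uniform variable, extend the segment to a whole path with law $Q_{A_\beta^*}$, and keep the part before $T_{\beta+1}$. The property of $\mathcal A^\circ$ gives the induction hypothesis at $\beta+1$. At limit ordinals the hypothesis follows from finite-dimensional distributions.

The segment on $[T_\beta,T_{\beta+1})$ is cut from a path that depends only on $\mathscr A_{T_\beta}$ and the uniform variables. Taking $V$ to be this countable collection of uniform variables gives a model with target $Q$.

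**Other regimes.** There are a stopping time $T$ and an event $B\in\mathscr A_T$, contained in $\{T<\infty\}$ and of positive probability, on which all the conditional laws in Definition 3 are atomless. Work under $\mathbb G(\cdot\mid B)$.

For any $\delta>0$, apply the conditional probability integral transform to a real-valued code of $A(\cdot\wedge(T+\delta/2))$. Its binary digits give $\mathscr A_{T+\delta/2}$-measurable signs $e_1,e_2,\dots$ that are independent and fair given $\mathscr A_T$. By the conditional Bessel inequality, $\mathbb E[he_i\mid\mathscr A_T]\to0$ in $L^1$ for every bounded $h$.

Let $h_1,h_2,\dots$ be bounded and dense in $L^1$, and put $\delta_1=1$. We choose an $\mathscr A_{T+\delta_k/2}$-measurable sign $\xi_k$ and a number $0<\delta_{k+1}<\delta_k/2$ recursively so that
$$\big\|\mathbb E[h_j\,\xi_1\cdots\xi_k\mid\mathscr A_{T+\delta_{k+1}}]\big\|_1<1/k\qquad(j\le k).\tag{13}$$
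First take $\xi_k=e_i$, for $\delta=\delta_k$ and $i$ large, to get these inequalities conditionally on $\mathscr A_T$. Then take $\delta_{k+1}$ small, using reverse martingale convergence and right-continuity. By density, the norm in (13) tends to zero with any integrable function in place of $h_j$.

Let $\zeta_1$ be an independent fair sign and put $\zeta_{k+1}=\xi_k\zeta_k$. Take smooth bumps $\phi_k$ supported in $(\delta_k/2,\delta_k)$, positive at $3\delta_k/4$, and scaled as in Section 4.2. Set
$$L(t)=\sum_k\zeta_k\phi_k(t-T)\ \text{ on }B,\qquad L=0\ \text{ off }B.$$
The curve $L$ is smooth. Its history up to $t$ involves only those $\zeta_k$ with $T+\delta_k/2<t$. Their joint law given $A$ depends only on the corresponding $\xi_k$. So, with $A\sim\mathbb G$, the law $Q^*$ of $(A,L)$ is a trial law.

Choose Borel versions of $T$, $B$ and the $\xi_k$. Let $z_k(a,l)=1$ if $l(T(a)+3\delta_k/4)>0$, and $z_k(a,l)=-1$ otherwise. Define
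$$E=\{(a,l):a\in B,\ z_{k+1}=\xi_kz_k\text{ for all }k\}.$$
Then $Q^*(E)=\mathbb G(B)>0$.

Let $\lambda$ be any response function and put $F=\{a:(a,\lambda(a))\in E\}$. Evaluated along $(A,\lambda(A))$, the sign $z_{k+1}$ is $\mathscr A_{T+\delta_{k+1}}$-measurable. Hence
$$\mathbb G(F\mid B)=\mathbb E[1_Fz_1\,\xi_1\cdots\xi_k\,z_{k+1}]\le\big\|\mathbb E[1_Fz_1\,\xi_1\cdots\xi_k\mid\mathscr A_{T+\delta_{k+1}}]\big\|_1\to0.$$
Thus $E$ is forbidden and $Q^*$ is not representable. ∎

### B.5 Proof of Theorem 3

Under $P_\Delta$, treatment has law $\mathbb G$. For $t\in\Delta$, its conditional law given $(\bar A(t),\bar L(t))$ is $\mathbb G(\cdot\mid\bar A(t))$. Both properties pass to total variation limits, and any fixed $t$ can be included in the partitions. So $P_{\mathbb G}$ is a trial law whose treatment kernels along every partition are the $g_j$.

The first two conditions are now equivalent by Theorem 1 and Assumption 2. The third implies the second. It remains to construct $P^F$ from a model with target $P_{\mathbb G}$.

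We first arrange that $L_A(0)$ is a function of $A(0)$ and the latent variable. Under $P_{\mathbb G}$, the law of $L(0)$ given $A$ depends only on $A(0)$. Draw $\ell$ from it using one uniform variable. With a second, draw $V'$ from the conditional law of $V$ given $A$ and $L_A(0)=\ell$. As in (6), this law depends on $A$ only through $\mathscr A_0$. Then $(A,V')\sim\mathbb G\otimes\mu$. So $\lambda(A,V')$ is a model with the same target and initial value $\ell$, whose latent variable is the pair of uniforms. We use this model from now on.

The completion of $\sigma(\bar A(t))$ equals $\mathscr A_t$ for all but countably many $t$. Indeed, $t\mapsto\|\mathbb E[h\mid\bar A(t)]\|_2$ is monotone for each $h$ in a countable dense subset of $L^2(\mathbb G)$. Take a sequence of partitions, with mesh tending to zero, whose positive points avoid the exceptional times. Then each $\bar L(t_j)$ is almost surely a function of $(\bar A(t_j),V)$.

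In the notation of Appendix A, put
$$\tilde r_j=r_j+1-\int r_j\,dg_j,\qquad\tilde p_\Delta=\prod_j\tilde r_j\ge p_\Delta.$$
The measure $\tilde p_\Delta(A,L_A)\cdot(\mathbb G\otimes\mu)$ is a probability under which $V\sim\mu$. Under it, the law of $\bar A(t_j)$ given $(\bar A(t_{j-1}),V)$ is $\tilde r_jg_j$, which depends only on the observed past. So (2) holds.

Let $p=dP/dP_{\mathbb G}$. Let $z_\Delta$ and $z$ be the densities of $P_\Delta$ and $P_{\mathbb G}$ with respect to a measure dominating the whole sequence. By (3) and (4), $p_\Delta z_\Delta=pz$ almost surely under $P_{\mathbb G}$. Assumption 1 gives $z_\Delta/z\to1$ in $P_{\mathbb G}$-probability, so $p_\Delta\to p$ in that sense. Since $\tilde p_\Delta$ and $p$ both integrate to one,
$$\int|\tilde p_\Delta-p|\,dP_{\mathbb G}=2\int(p-\tilde p_\Delta)^+dP_{\mathbb G}\le2\int(p-p_\Delta)^+dP_{\mathbb G}\to0.$$
Therefore $P^F=p(A,L_A)\cdot(\mathbb G\otimes\mu)$ is the total variation limit of these laws. It is sequentially randomized, and its observed law is $pP_{\mathbb G}=P$. ∎

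### B.6 Proof of Theorem 4

Use the construction of Appendix B.4 with $T=0$ and $B=\mathcal A$. Then $E$ is forbidden and $Q^*(E)=1$. The conditional law of $\bar L(t)$ given $A$ involves only those $\xi_k$ with $\delta_k/2<t$, and these are functions of $\bar A(t)$. So the treatment kernels of $Q^*$ along every partition are the $g_j$, and (4) applies to $Q^*$.

Let $x,y,z$ be densities of $P,Q^*,P_\Delta$ with respect to a common measure. The law $Q^*$ is concentrated on $E\setminus N_\Delta$, where $x=p_\Delta z$ by (3). Cauchy–Schwarz and (4) give
$$1-d(P,Q^*)=\int\min(x,y)\le\int_{E\setminus N_\Delta}\sqrt{z\cdot p_\Delta y}\le P_\Delta(E)^{1/2}\Big(\int p_\Delta\,dQ^*\Big)^{1/2}\le P_\Delta(E)^{1/2}.$$
The bound passes to total variation limits. A representable limit gives $E$ probability zero, which forces $d(P,Q^*)=1$. ∎
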